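# An Exact Condition for Fully Distributed LTI State Estimation in Coupled Multi-agent Systems and its Application in Cooperative Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed state estimation for a continuous-time linear multi-agent system (MAS) whose $m$ coupled agents communicate over a fixed directed graph. Every agent knows the state equation and the input of the MAS, but only its own output matrix and its own in-neighbors. Huang *et al.* built a linear time-invariant (LTI) observer from this information under node-level observability, acyclic couplings and strong connectivity. We replace these assumptions by a necessary and sufficient condition, valid for finite-dimensional LTI observers that do not relay messages instantaneously. A class of MASs with a common state equation admits a locally designed observer if and only if every source component of the communication graph detects the state and contains an agent whose own output matrix yields a lower bound on the component's detectability margin. Only exponentially unstable modes enter this margin. The general construction has high order and large gains. As a consequence, one design serves all configurations with detectable source components exactly when every eigenvalue with positive real part has geometric multiplicity one. In that case local observers of the same order as the MAS suffice, and we compute their error spectrum exactly. Applied to integrator agents, they solve cooperative localization with any positive coupling gain whenever the source components detect the state.

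**Index Terms.** Cooperative localization, distributed observer, fully distributed design, multi-agent systems.

## I. Introduction

Distributed state estimation asks each agent of a network to reconstruct the whole state of a system from its own measurement and the messages of its neighbors. When a central designer is available, the problem is well understood. Park and Martins showed, in discrete time, that an LTI distributed observer exists if and only if every source component of the graph detects the state [2]. Wang and Morse assigned the error spectrum for jointly observable continuous-time systems on strongly connected graphs [3].

Less is known when each agent must also *design* its observer from local data. Kim *et al.* [4] and Han *et al.* [5] used local observability decompositions, but their coupling gain must exceed a threshold that depends on all the sensors. Adaptive gains remove this dependence and make the observer nonlinear [6]–[8]. Mitra and Sundaram gave a discrete-time design for the case where each unstable eigenvalue is detected by a single node of every source component [9]. Fattore *et al.* obtained exact discrete-time gain conditions when the sensors are aligned with a Jordan basis [10]. For neutrally stable systems on undirected networks, any positive gain works [11]. Koo *et al.* extended this to polynomially growing systems on directed networks, and gave an exact stability test, provided that the system matrix commutes with the orthogonal projectors onto the unobservable subspaces [12]. The last two works allow switching graphs, which we do not consider.

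Our starting point is the work of Huang *et al.* [1] on MASs with state and output couplings. They assumed that every agent is observable at the node level and that the coupling graphs are acyclic with a common ordering. Their main theorem states that, for non-Hurwitz agents, their observer is stable for large gain if and only if the communication graph is strongly connected. The gain can be chosen without knowing the other agents' sensors. This raises the question of which MASs admit an LTI observer with that property.

We answer this question for fixed graphs and known inputs. The contributions are as follows.

i) For arbitrary couplings and Jordan structure, we give an observer of the order of the MAS, its exact error spectrum and its exact gain threshold (Theorem 1). The structural assumptions of [1] and the commutation assumption of [12] are not needed.

ii) We characterize the classes of MASs that admit a fully distributed LTI design (Theorem 2). This is the main result. Necessity holds for observers of every finite order. Sufficiency uses a higher-order observer in which only one agent per source component needs a gain matched to the sensors.

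iii) We show that detectability alone suffices exactly when all exponentially unstable eigenvalues are geometrically simple. For node-level observable agents without state coupling, we determine exactly which sensing cycles can be allowed (Corollaries 2 and 3).

iv) We obtain a localization algorithm for integrator agents that needs no acyclic sensing graph and no gain tuning (Theorem 3).

To our knowledge, neither the characterization in ii) nor the impossibility results in iii) have appeared before.

Section II formulates the problem, and Section III contains the observers and their analysis. Section IV treats localization, Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries of Graph Theory

Let $\mathrm G$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,m\}$, $m\ge2$. An edge $(l,i)$ points from $l$ to $i$, and $\mathcal N_i$ is the set of in-neighbors of $i$. The adjacency matrix $W$ has $W_{il}=1$ if $l\in\mathcal N_i$ and $W_{il}=0$ otherwise. For $z=(z_1,\dots,z_m)$ with $z_i\in\mathbb C^n$, write
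$$(Lz)_i=\sum_{l\in\mathcal N_i}(z_i-z_l).$$
A *component* is a strongly connected component. It is a *source component* if no edge enters it from outside. Norms are Euclidean or induced Euclidean, and throughout
$$h=2m\cdot m!.$$

The following lemma quantifies the standard device of weighting a Laplacian by its left null vector (see, e.g., [5]).

**Lemma 1.** Every component $S$ carries weights $\pi_i>0$ with $\sum_{i\in S}\pi_i=1$ and the following property. If $z_l=0$ at every in-neighbor $l$ of $S$ outside $S$, then
$$q=\sum_{i\in S}\pi_i z_i^*(Lz)_i \tag{1}$$
satisfies:

(a) $\|z_i-z_l\|^2\le h\operatorname{Re}q$ for all $i,l\in S$;

(b) $\|z_i\|^2\le h\operatorname{Re}q$ for all $i\in S$, if $S$ is not a source component;

(c) $|q|\le mh\operatorname{Re}q$.

For undirected graphs, $h$ can be replaced by $2m^2$.

*Proof.* Let $\pi$ be the positive normalized left null vector of the Laplacian of the subgraph induced on $S$. Assign the flow $\pi_i$ to each edge $(l,i)$ inside $S$. The null-vector equation says that this flow is balanced at every node, and hence across every cut.

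Number the nodes of $S$ so that $\pi_1\ge\pi_2\ge\cdots$, and put $t_k=\sum_{i>k}\pi_i$. For $1\le k<|S|$, the flow into $\{1,\dots,k\}$ is at least $\pi_k$, and the flow out of it is at most $kt_k$. Thus $t_{k-1}\le(k+1)t_k$. Since $t_0=1$, we get $\min_i\pi_i\ge1/m!$. For undirected graphs $\pi$ is uniform, and $1/m$ replaces $1/m!$.

Write $q=q_0+q_1$, where $q_0$ collects the edges inside $S$ and $q_1$ the edges entering $S$. Balance and the hypothesis on $z$ give
$$\operatorname{Re}q_0=\tfrac12\sum_{(l,i)\text{ inside}}\pi_i\|z_i-z_l\|^2,\qquad q_1=\sum_{(l,i)\text{ entering}}\pi_i\|z_i-z_l\|^2 .$$
Hence the sum of $\|z_i-z_l\|^2$ over all edges ending in $S$ is at most $2\,m!\operatorname{Re}q$. Any two nodes of $S$ are joined by a path of fewer than $m$ such edges. If $S$ is not a source component, each of its nodes is also reached by such a path from a node where $z$ vanishes. The Cauchy–Schwarz inequality gives (a) and (b).

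Balance also gives $\sum_{\text{inside}}\pi_i(z_i-z_l)=0$. So for a fixed $j\in S$,
$$q_0=\sum_{(l,i)\text{ inside}}\pi_i(z_i-z_j)^*(z_i-z_l).$$
The total flow is at most $m-1$, so (a) yields $|q_0|\le(m-1)h\operatorname{Re}q$. Together with $0\le q_1\le\operatorname{Re}q$, this proves (c). ∎

### B. System Model

The agents obey
$$\dot x_i=\sum_jA_{ij}x_j+B_{ii}u_i,\qquad y_i=\sum_jC_{ij}x_j .$$
In stacked form,
$$\dot x=Ax+Bu,\qquad y_i=C_ix,\qquad x\in\mathbb R^n, \tag{2}$$
where $C_i$ is the $i$th block row of $C$ and may have any number of rows. For $S\subseteq\mathcal V$, the matrix $C_S$ stacks the $C_i$ with $i\in S$. We write $\rho$ for the spectral radius of $A$ and
$$\alpha=\max\bigl\{0,\ \max_{\lambda\in\operatorname{spec}A}\operatorname{Re}\lambda\bigr\}.$$

For $j\ne i$, the dynamics graph has the edge $(j,i)$ when $A_{ij}\neq0$, and the sensing graph has it when $C_{ij}\ne0$. The symbols $\mathcal N_i$, $W$, $L$ and the word "component" refer to the communication graph $\mathrm G_{\rm c}$.

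The assumptions of [1], which we do **not** impose, are:

- **(A1)** every pair $(A_{ii},C_{ii})$ is observable;
- **(A2)** the dynamics and sensing graphs are acyclic and have a common topological ordering.

### C. Problem Formulation

As in the main theorem of [1], all agents know $m$, $A$, $B$ and $u$. An observer is *stable* if every agent's estimate satisfies $\hat x^{(i)}(t)-x(t)\to0$, for every input and all initial states of the MAS and the observer.

Fix $m$, $A$ and $B$. A *configuration* is a pair $(C,\mathrm G_{\rm c})$, and a *class* $\mathcal K$ is any set of configurations. The class describes what the agents know in advance about one another.

**Definition 1.** A *fully distributed LTI design* for $\mathcal K$ consists of a message length and one rule per agent. The rule of agent $i$ maps $(C_i,\mathcal N_i)$ to a real finite-dimensional system with state $\xi_i$ and message $\eta_i$,
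$$\begin{bmatrix}\dot\xi_i\\ \hat x^{(i)}\end{bmatrix}=\Phi_i\operatorname{col}\bigl(\xi_i,y_i,u,(\eta_l)_{l\in\mathcal N_i}\bigr),\qquad \eta_i=\Psi_i\operatorname{col}(\xi_i,y_i,u). \tag{3}$$
The resulting observer must be stable for every configuration in $\mathcal K$.

The rules may depend on $A$, $B$ and $\mathcal K$. They may be discontinuous, and their orders and gains need not be bounded over the class. A received message affects an outgoing one only through the state, so there are no algebraic loops. Viewing a design as a map on local model data follows the literature on control with limited model information [13].

Two properties of a configuration will matter. The first is the condition of [2]:

- **(D)** $(A,C_S)$ is detectable for every source component $S$.

The second is a margin. Let $E_{i,\lambda}=\ker(A-\lambda I)\cap\ker C_i\subseteq\mathbb C^n$, and define
$$\sigma_S(C)=\min_{\substack{Av=\lambda v,\ \|v\|=1\\ \operatorname{Re}\lambda>0}}\ \max_{i\in S}\ \operatorname{dist}(v,E_{i,\lambda})\in[0,1]. \tag{4}$$
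Set $\sigma_S=1$ if $\alpha=0$. By the Popov–Belevitch–Hautus (PBH) test, $\sigma_S>0$ whenever $(A,C_S)$ is detectable. We will also use
$$\|C_iv\|\le\|C_i\|\operatorname{dist}(v,E_{i,\lambda}). \tag{5}$$

## III. Distributed State Estimation Scheme

### A. Distributed Observer

With a coupling gain $\mu>0$, agent $i$ runs
$$\dot{\hat x}^{(i)}=A\hat x^{(i)}+Bu+F_i\bigl(y_i-C_i\hat x^{(i)}\bigr)+\mu M_i\delta_i,\qquad \delta_i=\sum_{l\in\mathcal N_i}\bigl(\hat x^{(l)}-\hat x^{(i)}\bigr). \tag{6}$$
This form is that of [4]–[7]. What differs is the coupling matrix $M_i$.

Let $U_i\subseteq\mathbb C^n$ be the unobservable subspace of $(A,C_i)$. The matrix $A-F_iC_i$ agrees with $A$ on $U_i$ and induces a map $\bar A_i$ on $\mathbb C^n/U_i$. The quotient pair is observable, and agent $i$ chooses any real $F_i$ that makes $\bar A_i$ Hurwitz.

For an eigenvalue $\lambda$ of $A$, let $d_\lambda$ be the size of its largest Jordan block. Put $N_\lambda=A-\lambda I$ and $K_\lambda^r=\ker N_\lambda^r$. For $1\le r\le d_\lambda$, let $Y_\lambda^r$ be the orthogonal complement of $K_\lambda^{r-1}$ in $K_\lambda^r$, so that $\mathbb C^n=\bigoplus_{\lambda,r}Y_\lambda^r$. Define
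$$Z_{i,\lambda}^r=N_\lambda^{r-1}(U_i\cap K_\lambda^r)\subseteq E_{i,\lambda},$$
and let $\Pi_{i,\lambda}^r$ be the orthogonal projector onto $Z_{i,\lambda}^r$.

For $v\in Y_\lambda^r$, let $M_iv$ be the least-norm solution $w\in U_i\cap K_\lambda^r$ of
$$N_\lambda^{r-1}w=\Pi_{i,\lambda}^rN_\lambda^{r-1}v .$$
This solution exists and is linear in $v$. Extend $M_i$ linearly to $\mathbb C^n$. The construction commutes with complex conjugation, so $M_i$ is real. It uses only $A$ and $C_i$.

Since $K_\lambda^r=Y_\lambda^1\oplus\dots\oplus Y_\lambda^r$ and $N_\lambda^{r-1}$ annihilates $K_\lambda^{r-1}$, we have
$$M_iK_\lambda^r\subseteq U_i\cap K_\lambda^r,\qquad N_\lambda^{r-1}M_iv=\Pi_{i,\lambda}^rN_\lambda^{r-1}v\quad\text{for all } v\in K_\lambda^r. \tag{7}$$
In particular, $\operatorname{im}M_i\subseteq U_i$.

### B. Stabilizability Analysis

On $Z_\lambda^r=\prod_iZ_{i,\lambda}^r$, define the operator $L_\lambda^r$ by
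$$(L_\lambda^rz)_i=\Pi_{i,\lambda}^r(Lz)_i .$$
Such projected Laplacians are familiar from distributed solvers of linear equations [14]. The next lemma shows that they determine the error spectrum. We allow complex gains for later use.

**Lemma 2.** For any $g_1,\dots,g_m\in\mathbb C$, the eigenvalues of the map
$$e\mapsto\bigl((A-F_iC_i)e_i-g_iM_i(Le)_i\bigr)_{i\in\mathcal V} \tag{8}$$
are, with multiplicities, those of $\bar A_1,\dots,\bar A_m$ together with those of the operators $\lambda I-\operatorname{diag}(g_i)L_\lambda^r$, where $\lambda\in\operatorname{spec}A$ and $1\le r\le d_\lambda$.

*Proof.* Since $\operatorname{im}M_i\subseteq U_i$, the subspace $U=\prod_iU_i$ is invariant under (8), and the map induced on the quotient is $\operatorname{diag}(\bar A_i)$. On $U$, the $i$th entry of (8) is $Ae_i-g_iM_i(Le)_i$.

By (7), each subspace $U_\lambda^r=\prod_i(U_i\cap K_\lambda^r)$ is invariant. Since every $U_i$ is $A$-invariant, $U=\bigoplus_\lambda U_\lambda^{d_\lambda}$. The substitution $z_i=N_\lambda^{r-1}e_i$ maps $U_\lambda^r$ onto $Z_\lambda^r$ with kernel $U_\lambda^{r-1}$. For $e\in U_\lambda^r$, (7) gives
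$$N_\lambda^{r-1}\bigl(Ae_i-g_iM_i(Le)_i\bigr)=\lambda z_i-g_i\Pi_{i,\lambda}^r(Lz)_i .$$
Thus (8) is similar to a block triangular map with the stated diagonal blocks. ∎

Order the components so that all edges between them point forward. For a nonzero $z\in Z_\lambda^r$, call the first component $S$ on which $z$ does not vanish the *leading component* of $z$. Lemma 1 applies to this $S$. We say that $z$ is *normalized* if $\max_{i\in S}\|z_i\|=1$.

**Lemma 3.** Assume (D). Let $z\in Z_\lambda^r$ be normalized with leading component $S$, and let $q$ be given by (1). Then $\operatorname{Re}q\ge0$, with strict inequality if $\operatorname{Re}\lambda\ge0$. If $\operatorname{Re}\lambda>0$, then $\operatorname{Re}q\ge\sigma_S^2/h$ when $S$ is a source component, and $\operatorname{Re}q\ge1/h$ otherwise.

*Proof.* If $S$ is not a source component, Lemma 1(b) gives $\operatorname{Re}q\ge1/h$. Otherwise choose $j\in S$ with $\|z_j\|=1$. Then $z_j$ is a unit eigenvector of $A$ for $\lambda$, and $z_i\in E_{i,\lambda}$ for all $i$. Lemma 1(a) gives
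$$h\operatorname{Re}q\ge\max_{i\in S}\operatorname{dist}(z_j,E_{i,\lambda})^2 .$$
The right side is positive for $\operatorname{Re}\lambda\ge0$ by (D) and the PBH test. It is at least $\sigma_S^2$ for $\operatorname{Re}\lambda>0$ by (4). ∎

**Theorem 1.** Consider any MAS (2) and any fixed directed graph $\mathrm G_{\rm c}$. The observer (6) is stable if and only if (D) holds and
$$\mu>\mu^*:=\max\Bigl\{\frac{\operatorname{Re}\lambda}{\operatorname{Re}\nu}:\ \lambda\in\operatorname{spec}A,\ \operatorname{Re}\lambda>0,\ 1\le r\le d_\lambda,\ \nu\in\operatorname{spec}L_\lambda^r\Bigr\},$$
where an empty maximum is $0$. Convergence is then exponential. Under (D), the denominators are positive and
$$\mu^*\le h\alpha/\sigma^2,\qquad \sigma=\min_{S\text{ source}}\sigma_S(C). \tag{9}$$
In particular, if (D) holds and $\alpha=0$, every $\mu>0$ works.

*Proof.* The errors $e_i=\hat x^{(i)}-x$ evolve under the map (8) with $g_i=\mu$. By Lemma 2, its eigenvalues are those of the Hurwitz maps $\bar A_i$ and the numbers $\lambda-\mu\nu$ with $\nu\in\operatorname{spec}L_\lambda^r$.

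**If.** Assume (D), and let $z$ be a normalized eigenvector of $L_\lambda^r$ for $\nu$, with leading component $S$. Since $z_i^*\Pi_{i,\lambda}^r=z_i^*$, we have $q=\nu\sum_{i\in S}\pi_i\|z_i\|^2$. The sum lies in $(0,1]$, so $\operatorname{Re}\nu\ge\operatorname{Re}q\ge0$.

By Lemma 3, $\operatorname{Re}(\lambda-\mu\nu)<0$ for every $\mu>0$ when $\operatorname{Re}\lambda\le0$. When $\operatorname{Re}\lambda>0$, the same lemma gives $\operatorname{Re}\nu\ge\sigma^2/h$, which proves (9). The corresponding eigenvalues all have negative real part exactly when $\mu>\mu^*$.

**Only if.** The case where (D) holds and $\mu\le\mu^*$ was just settled. If (D) fails, there are a source component $S$ and an eigenvector $v$ with $\operatorname{Re}\lambda\ge0$ and $C_Sv=0$. The errors in $S$ evolve autonomously and admit the solution $e_i=e^{\lambda t}v$, $i\in S$. Its real or imaginary part does not tend to zero. ∎

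**Remark 1.** Under (A1) and (A2), the matrices $A$ and $C$ are block triangular with observable diagonal pairs, so $(A,C)$ is observable. Theorem 1 therefore covers every MAS for which [1, Theorem 1] gives stability, with the same messages and no auxiliary state. It also shows that strong connectivity is a requirement of that particular observer. For example, take $A=\operatorname{diag}(1,2)$, $y_1=x_1$, $y_2=x_1+x_2$ and the single edge $(2,1)$. Then (A1), (A2) and (D) all hold.

That a sufficiently large gain works for jointly observable systems on strongly connected graphs is known [4]–[7]. The new parts of Theorem 1 are the exact spectrum and threshold. They extend, on fixed graphs, the separation of plant and coupling that [12] proves under commutation.

### C. Fully Distributed Design

The bound (9) involves the margin $\sigma$, which depends on other agents' sensors. Giving each agent its own gain in (6) does not solve this, because all the gains may have to be large (Example 2). We first build an LTI network in which every agent benefits from the largest gain in its component.

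A *relay* is the following network filter. Agent $j$ has an input $a_j\in\mathbb R^n$, transmits the states $\zeta_j^k$, and has the output $\zeta_j^m$:
$$\dot\zeta_j^1=-\zeta_j^1+a_j,\qquad \dot\zeta_j^{k+1}=-\zeta_j^{k+1}+\zeta_j^k+\sum_{l\in\mathcal N_j}\zeta_l^k,\quad 1\le k<m .$$
The transfer function from $a_i$ to $\zeta_j^m$ is $Q_{ji}(s+1)^{-m}$, where $Q=(I+W)^{m-1}$. Thus the graph affects only a constant factor. We have $Q_{ij}Q_{ji}\ge1$ if $i$ and $j$ lie in one component, and $Q_{ij}Q_{ji}=0$ otherwise. Moreover,
$$\sum_jQ_{ij}Q_{ji}=(Q^2)_{ii}\le b:=m^{2m-2}.$$

Each agent $j$ picks a gain $\mu_j>0$ and forms the stable proper filter
$$\varphi_j(s)=\mu_j\Bigl(\frac{s+1}{1+s/(R\mu_j)}\Bigr)^{2m},\qquad R=8m^3b^2h,$$
realized with a Hurwitz state matrix. For each $i\in\mathcal V$, the network runs two relays:

1. Agent $i$ feeds $\delta_i$ into the first relay, and all other inputs of that relay are zero.
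2. Every agent $j$ passes its output of the first relay through $\varphi_j$ and feeds the result into the second relay.
3. Agent $i$ reads its output $\omega_i$ of the second relay.

The transfer function from $\delta_i$ to $\omega_i$ is
$$\gamma_i(s)=\sum_jQ_{ij}Q_{ji}\,\mu_j\Bigl(1+\frac{s}{R\mu_j}\Bigr)^{-2m}. \tag{10}$$
Agent $i$ now runs
$$\dot{\hat x}^{(i)}=A\hat x^{(i)}+Bu+F_i\bigl(y_i-C_i\hat x^{(i)}\bigr)+M_i\omega_i. \tag{11}$$
This observer has the form (3), with at most $(1+4m^2)n$ states per agent and a message length that depends only on $m$ and $n$.

**Lemma 4.** Assume (D). Suppose that $\mu_j>2h\rho$ for all $j$, and that each source component $S$ contains an agent with $\mu_j>2h\rho/\sigma_S^2$. Then the errors of (11), and all relay and filter states, tend to zero exponentially.

*Proof.* These variables form an autonomous LTI system. Suppose it has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. The relays and filters form a cascade of Hurwitz systems driven by $\delta_i=-(Le)_i$. Hence the eigenvector has $e\ne0$ and $\omega_i=-\gamma_i(s)(Le)_i$. So $s$ is an eigenvalue of (8) with $g_i=\gamma_i(s)$. By Lemma 2, there are $\lambda$, $r$ and a normalized $z\in Z_\lambda^r$ such that
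$$(\lambda-s)z_i=g_i\Pi_{i,\lambda}^r(Lz)_i\quad\text{for all } i. \tag{12}$$
Let $S$ be the leading component of $z$, let $q$ be given by (1), and put $\mu_S=\max_{j\in S}\mu_j$.

*Step 1: each $g_i$ is close to a large positive number.* For $i\in S$, (10) gives $\gamma_i(0)\ge\mu_S$ and $|g_i|\le b\mu_S$. Evaluating (12) at a node of $S$ with $\|z_i\|=1$ yields
$$|s|\le\rho+2(m-1)b\mu_S\le2mb\mu_S .$$
For $\operatorname{Re}w\ge0$ we have $|(1+w)^{-2m}-1|\le2m|w|$, by integrating the derivative along $[0,w]$. Therefore, for $i\in S$,
$$|g_i-\gamma_i(0)|\le\frac{2mb|s|}{R}\le\frac{\mu_S}{2mh}.$$
It follows that $\operatorname{Re}g_i>0$. With Lemma 1(c), it also follows that
$$\operatorname{Re}(g_iq)\ge\mu_S\operatorname{Re}q-\frac{\mu_S|q|}{2mh}\ge\frac{\mu_S}{2}\operatorname{Re}q\ge0. \tag{13}$$

*Step 2: the real part of $s$.* Put $\chi=\sum_{i\in S}\pi_i\|z_i\|^2/g_i$. It is nonzero because its real part is positive. Multiplying (12) by $\pi_iz_i^*/g_i$ and summing over $S$ gives $(\lambda-s)\chi=q$. Hence
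$$\operatorname{Re}(\lambda-s)\,|\chi|^2=\operatorname{Re}(q\bar\chi)=\sum_{i\in S}\frac{\pi_i\|z_i\|^2}{|g_i|^2}\operatorname{Re}(g_iq)\ge\frac{\mu_S}{2}(\operatorname{Re}q)\,|\chi|^2 .$$
The last step uses (13), the Cauchy–Schwarz inequality and $\sum_{i\in S}\pi_i\|z_i\|^2\le1$. Thus
$$\operatorname{Re}s\le\operatorname{Re}\lambda-\tfrac12\mu_S\operatorname{Re}q .$$
By Lemma 3, the right side is negative if $\operatorname{Re}\lambda\le0$. If $\operatorname{Re}\lambda>0$, Lemma 3 and the hypotheses give $\frac12\mu_S\operatorname{Re}q>\rho\ge\operatorname{Re}\lambda$. Both cases contradict $\operatorname{Re}s\ge0$. ∎

We can now prove the main result.

**Theorem 2.** A class $\mathcal K$ admits a fully distributed LTI design if and only if both of the following hold.

1. Every configuration in $\mathcal K$ satisfies (D).
2. There are functions $\kappa_1,\dots,\kappa_m$ with values in $[1,\infty)$, where $\kappa_i$ depends only on $C_i$, such that
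$$\sigma_S(C)\,\max_{i\in S}\kappa_i(C_i)\ge1 \tag{14}$$
for every $(C,\mathrm G_{\rm c})\in\mathcal K$ and every source component $S$ of $\mathrm G_{\rm c}$.

In that case (11) with $\mu_i=1+2h\rho\,\kappa_i(C_i)^2$ is such a design, and it converges exponentially.

*Proof.* **If.** The stated gains are local, and by (14) they satisfy the hypotheses of Lemma 4.

**Only if.** Fix a design. Let $k_i(C_i)$ be the largest of $1$, $\|C_i\|$, $\dim\xi_i$, $\|\Phi_i\|$ and $\|\Psi_i\|$ over the finitely many possible sets $\mathcal N_i$. Fix a configuration in $\mathcal K$, a source component $S$ and an agent $j\in S$. Put
$$k=\max_{i\in S}k_i(C_i),\qquad c=mk^2 .$$
No message enters $S$. With $u=0$, its agents therefore form a system
$$\dot\xi=H\xi+JC_Sx,\qquad \hat x^{(j)}=O\xi+DC_Sx$$
of order at most $mk\le c$.

If $\|\operatorname{col}(\xi,y_S)\|\le1$, the stacked messages have norm at most $k$, so the argument of each $\Phi_i$ has norm at most $\sqrt2k$. Hence $H$, $J$, $O$ and $D$ have norms at most $\sqrt{2m}\,k^2\le c$.

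Replace this system by its observable part, obtained by orthogonal compression. This increases neither the order nor the norms. Stability with $x\equiv0$ gives $Oe^{Ht}\to0$, so $H$ is now Hurwitz. By linearity, we may use complex solutions below.

Let $Av=\lambda v$ with $\|v\|=1$ and $\operatorname{Re}\lambda\ge0$. Take $x=e^{\lambda t}v$ and $\xi(0)=(\lambda I-H)^{-1}JC_Sv$. Then
$$\hat x^{(j)}=e^{\lambda t}TC_Sv,\qquad T=D+O(\lambda I-H)^{-1}J .$$
Stability forces
$$TC_Sv=v. \tag{15}$$
In particular $C_Sv\ne0$, which proves (D). If $\alpha=0$, condition 2 holds with $\kappa_i=1$.

Otherwise, fix $a\in(0,1]$ not exceeding any positive real part of an eigenvalue of $A$, and let $\operatorname{Re}\lambda>0$. Let $d\le c$ be the size of $H$. If $d\ge1$, then $|\det(\lambda I-H)|\ge a^d$ because $H$ is Hurwitz. Since this modulus is the product of the singular values,
$$\|(\lambda I-H)^{-1}\|\le\frac{\|\lambda I-H\|^{d-1}}{|\det(\lambda I-H)|}\le\Bigl(\frac{\rho+c}{a}\Bigr)^c .$$
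If $d=0$, then $T=D$. By (5), $\|C_Sv\|\le c\max_{i\in S}\operatorname{dist}(v,E_{i,\lambda})$. In either case (15) gives
$$1\le f(k)\max_{i\in S}\operatorname{dist}(v,E_{i,\lambda}),\qquad f(k):=c^2+c^3\Bigl(\frac{\rho+c}{a}\Bigr)^c .$$
The function $f$ is increasing and depends only on $m$ and $A$. Minimizing over $\lambda$ and $v$ proves (14) with $\kappa_i(C_i)=f(k_i(C_i))$. ∎

**Remark 2.** Condition (14) does not require a margin that is uniform over the class. The agent that supplies the bound may change with the configuration, and no agent needs to know which one it is. On the other hand, the constants in (11) are very large, and this observer serves mainly to prove existence. Under (A1) and (A2), the observer of [1] is much cheaper.

We next turn (14) into conditions that are easy to check. For a set $\mathcal D$ of output matrices, let $\mathcal K(\mathcal D)$ be the class of all $(C,\mathrm G_{\rm c})$ with $C\in\mathcal D$, $(A,C)$ detectable and $\mathrm G_{\rm c}$ strongly connected.

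**Corollary 1.** For each $i$, let $\mathcal C_i$ be a countable union of compact sets of matrices. Let $\mathcal D$ be a relatively closed subset of $\mathcal C_1\times\dots\times\mathcal C_m$ on which $\sigma_{\mathcal V}>0$. Then $\mathcal K(\mathcal D)$ admits a fully distributed LTI design.

*Proof.* We may assume $\alpha>0$. Write $\mathcal C_i$ as an increasing union of compact sets $\mathcal C_i^k$. On the compact set $\mathcal D\cap\prod_i\mathcal C_i^k$, the function $\min_v\max_i\|C_iv\|$, with $v$ ranging as in (4), is continuous and positive, and the norms $\|C_i\|$ are bounded. By (5), $\sigma_{\mathcal V}\ge\varepsilon_k$ on this set for some $\varepsilon_k\in(0,1]$.

Put $\kappa_i(C_i)=1/\varepsilon_k$ for the least $k$ with $C_i\in\mathcal C_i^k$. The agent with the largest such $k$ gives (14). ∎

For fixed $A$ and fixed output dimensions, (A1) places each $C_i$ in an open set, and (A2) places $C$ in a finite union of linear subspaces. The class of [1] is thus one instance of Corollary 1. Acyclicity can be replaced by any closed condition that, together with (A1), implies detectability.

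The following lemma gives a test in the opposite direction.

**Lemma 5.** Let $\operatorname{Re}\lambda>0$. For $\theta\in[1,2]$, let $v(\theta)$ be an eigenvector of $A$ for $\lambda$, continuous in $\theta$, and let $C(\theta)v(\theta)=0$. Let $C(\theta',\theta)$ be $C(\theta)$ with its first block row replaced by $C_1(\theta')$. Suppose that, for one strongly connected $\mathrm G_{\rm c}$, the class $\mathcal K$ contains $(C(\theta',\theta),\mathrm G_{\rm c})$ for all $\theta'\ne\theta$. Then $\mathcal K$ admits no fully distributed LTI design.

*Proof.* Normalize $v(\theta)$, and let functions $\kappa_i$ be given. Since $[1,2]$ is uncountable, there is an integer $k$ such that $\max_i\kappa_i(C_i(\theta))\le k$ for infinitely many $\theta$. By compactness, two distinct such values satisfy $\|v(\theta)-v(\theta')\|<1/k$.

For $C(\theta',\theta)$ we have $v(\theta')\in E_{1,\lambda}$ and $v(\theta)\in E_{i,\lambda}$ for all $i\ne1$. So $\sigma_{\mathcal V}<1/k$, and (14) fails. ∎

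**Corollary 2.** The class of all configurations satisfying (D) admits a fully distributed LTI design if and only if every eigenvalue of $A$ with positive real part has geometric multiplicity one. In that case (6) is such a design for any $\mu>2m\cdot m!\,\alpha$, and $\mu>2m^2\alpha$ suffices on undirected graphs. Otherwise no design exists even for the observable configurations on one known strongly connected graph.

*Proof.* **If.** For $\operatorname{Re}\lambda>0$, each $E_{i,\lambda}$ is either zero or the whole eigenspace. So (D) gives $\sigma=1$, and Theorem 1 applies. On undirected graphs its proof holds with $h=2m^2$, by Lemma 1.

**Only if.** Let $v$ and $w$ be independent eigenvectors for some $\lambda$ with $\operatorname{Re}\lambda>0$, chosen real if $\lambda$ is real. Put $v(\theta)=v+\theta w$. Let every $C_i(\theta)$ be the real orthogonal projector with kernel $\operatorname{span}\{v(\theta),\overline{v(\theta)}\}$. Kernels for distinct $\theta$ meet only in zero. Hence $C(\theta',\theta)$ has full column rank for $\theta'\ne\theta$, and Lemma 5 applies. ∎

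For agents without state coupling, the next result shows exactly how much of (A2) is needed.

**Corollary 3.** Let $A$ be block diagonal, and let $\mathrm G_{\rm p}$ be a directed graph on $\mathcal V$. Let $\mathcal D$ consist of all $C$ that satisfy (A1) and whose sensing graph is contained in $\mathrm G_{\rm p}$. Then $\mathcal K(\mathcal D)$ admits a fully distributed LTI design if and only if $\mathrm G_{\rm p}$ has no directed cycle along which all the matrices $A_{ii}$ share an eigenvalue with positive real part.

*Proof.* **If.** Let $C\in\mathcal D$, and let $v$ be an eigenvector with $\operatorname{Re}\lambda>0$. Each nonzero block $v_i$ is an eigenvector of $A_{ii}$ for $\lambda$, so the nodes with $v_i\neq0$ induce an acyclic subgraph of $\mathrm G_{\rm p}$. At a node $i$ with no in-neighbor in this subgraph, $C_iv=C_{ii}v_i\ne0$ by (A1). Thus $\sigma_{\mathcal V}>0$ on $\mathcal D$. The set $\mathcal D$ is itself a product of countable unions of compact sets, so Corollary 1 applies.

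**Only if.** Label such a cycle $1\to2\to\dots\to k\to1$, and let $\lambda$ be the shared eigenvalue. Choose eigenvectors $v_i$ of $A_{ii}$ for $\lambda$, real if $\lambda$ is real, and put $X_i=\operatorname{span}\{v_i,\bar v_i\}$. With indices modulo $k$, let $T_i$ be the real matrix that maps $v_{i-1}$ to $v_i$ and vanishes on $X_{i-1}^\perp$. Define $C(\theta)$ by
$$y_1=x_1-\theta T_1x_k,\qquad y_2=x_2-\theta^{-1}T_2x_1,$$
$$y_i=x_i-T_ix_{i-1}\ \ (3\le i\le k),\qquad y_i=x_i\ \ (i>k).$$
It annihilates $v(\theta)=\operatorname{col}(\theta v_1,v_2,\dots,v_k,0,\dots,0)$, and $C(\theta',\theta)\in\mathcal D$.

If $C(\theta',\theta)x=0$, then $x_1=(\theta'/\theta)\,T_1T_k\cdots T_2\,x_1$. The matrix product is the orthogonal projector onto $X_1$. For $\theta'\ne\theta$ this forces $x_1=0$, and hence $x=0$. So $(A,C(\theta',\theta))$ is observable, and Lemma 5 applies. ∎

**Remark 3.** These impossibility results concern Definition 1. They do not apply to adaptive observers [6]–[8], or to schemes that exchange model data before fixing their gains. They show that, when (D) holds but (14) cannot be met, some such departure from local LTI design is unavoidable.

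### D. Distributed Estimation with Inaccessible Inputs

Suppose that each agent replaces the inputs it does not know by zero in (6) or (11). Under the stability conditions of Theorem 1 or Lemma 4, respectively, the error system keeps its Hurwitz matrix and acquires a forcing term linear in $u$. As in [1], variation of constants gives
$$\limsup_{t\to\infty}\|\hat x^{(i)}(t)-x(t)\|\le c_0\sup_{t\ge0}\|u(t)\|,$$
where $c_0$ depends on the configuration and the gains. Bounded process and measurement noise enter in the same way.

## IV. Application in Cooperative Localization Problems

Let each agent be a chain of $k\ge1$ integrators, $p_i^{(k)}=u_i$, where $p_i$ is its position in a common frame. Let $p$ stack the positions. We allow arbitrary linear measurements
$$y_i=P_ip+\text{(linear terms in } \dot p,\dots,p^{(k-1)}\text{)},$$
and $P_S$ stacks the $P_i$ with $i\in S$.

In the usual setting, $P_ip$ lists relative positions $p_j-p_l$ and absolute positions $p_j$. For that setting, let $\overline{\mathrm G}_S$ be the undirected graph on $\mathcal V\cup\{0\}$ that has the edge $\{j,l\}$ for each relative position, and the edge $\{j,0\}$ for each absolute position, listed by an agent of $S$.

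**Theorem 3.** For integrator agents with known inputs and any $\mu>0$, the observer (6) is stable if and only if $P_S$ has full column rank for every source component $S$. In the usual setting, this holds if and only if $\overline{\mathrm G}_S$ is connected for every source component $S$.

*Proof.* The matrix $A$ is nilpotent, so $\mu^*=0$, and by Theorem 1 stability is equivalent to (D). The eigenvectors of $A$ are the nonzero states in which all derivatives of $p$ vanish. By the PBH test, (D) therefore means $\ker P_S=\{0\}$ for every source component.

In the usual setting, put $p_0=0$. Then $P_Sp=0$ says that positions agree along every edge of $\overline{\mathrm G}_S$. This forces $p=0$ exactly when that graph is connected. ∎

**Remark 4.** The localization algorithms of [1] require strong connectivity, a measurement at every agent, and a preliminary step that makes the sensing graph acyclic. For double integrators they also use velocity measurements. Theorem 3 needs none of these. For pure position measurements on strongly connected graphs, convergence for every gain also follows from [12]. When positions and velocities are mixed in one output, the observer analyzed there can be unstable, as Example 1 shows.

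## V. Numerical Examples

Both examples have two agents joined by a two-way link and are computed in closed form.

**Example 1 (localization with a mixed measurement).** Take two scalar double integrators with $x_i=(p_i,\dot p_i)$ and
$$y_1=p_2,\qquad y_2=p_2-p_1+\tau\dot p_1,\qquad \tau>0 .$$
The MAS is observable, but (A1) and (A2) both fail. Put
$$J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad T=I-\tau J .$$
Then $U_1=\{x_2=0\}$ and $U_2=\{x_2=Tx_1\}$.

Suppose first that $M_i$ is the orthogonal projector onto $U_i$, as in [12]. Parametrize both subspaces by $x_1$. The error matrix on $U_1\times U_2$ is
$$\begin{bmatrix}J-\mu I&\mu I\\ \mu(I+T^\top T)^{-1}&J-\mu I\end{bmatrix},\qquad\text{with determinant }\ \frac{\mu^3(\mu-2\tau)}{4+\tau^2}.$$
For $\mu<2\tau$ the determinant is negative, so there is a positive real eigenvalue. No fixed gain works for all $\tau$.

In the coordinates $(p_1,p_2,\dot p_1,\dot p_2)$, Section III-A gives instead
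$$M_1=\operatorname{diag}(1,0,1,0),\qquad M_2=\frac14\begin{bmatrix}2&2&\tau&\tau\\2&2&-\tau&-\tau\\0&0&2&2\\0&0&2&2\end{bmatrix}.$$
The four eigenvalues on $U_1\times U_2$ become $-\mu(1\pm1/\sqrt2)$, each twice. They are negative for every $\mu>0$ and do not depend on $\tau$.

**Example 2 (a sensing cycle of unstable agents).** Take
$$\dot x_i=x_i,\qquad y_1=x_1-\theta_1x_2,\qquad y_2=x_2-\theta_2x_1 .$$
Here (A1) holds, and the MAS is observable if and only if $\theta_1\theta_2\ne1$. In that case let $\phi\in(0,\pi/2]$ be the angle between the lines $\ker C_1$ and $\ker C_2$. The projected Laplacian has eigenvalues $1\pm\cos\phi$, so $\mu^*=1/(1-\cos\phi)$.

The class $\{\theta_1\theta_2\ne1\}$ admits no fully distributed LTI design. This follows from Lemma 5 with $\theta_1=\theta$, $\theta_2=1/\theta$ and $v(\theta)=(\theta,1)$.

The class $\{0<\theta_1<1,\ 0<\theta_2\le1\}$ admits one by Corollary 1, although every member violates (A2) and $\phi$ can be arbitrarily small. Individual gains $\mu_1,\mu_2>0$ in (6) do not achieve this. By Lemma 2, stability would require
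$$\mu_1+\mu_2>2,\qquad(\mu_1-1)(\mu_2-1)>\mu_1\mu_2\cos^2\phi,$$
so both gains would have to exceed $1/\sin^2\phi$. When $\theta_2=1$, agent 2 cannot meet this bound for all $\theta_1<1$. With the observer (11), it is enough that agent 1 raises its gain as $\theta_1\to1$.

## VI. Conclusions

For fixed directed graphs and a commonly known state equation and input, we determined which classes of coupled MASs admit a locally designed LTI observer. Beyond detectability, each source component must contain an agent that can bound the margin (4) from its own output matrix. Node-level observability with acyclic couplings, on a strongly connected graph, is one way to meet this condition. When the exponentially unstable eigenvalues are geometrically simple, as in localization, detectability suffices and the local observers need only $n$ states. Two questions remain open: the least order needed in the general case, and the corresponding characterization for switching graphs.

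## References

[1] S. Huang, H. Jiang, C. Zhao, P. Cheng, and J. Wu, "Fully distributed state estimation for multi-agent systems and its application in cooperative localization," arXiv:2509.18292, 2025.

[2] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[3] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[4] T. Kim, H. Shim, and D. D. Cho, "Distributed Luenberger observer design," in *Proc. IEEE Conf. Decision and Control*, 2016.

[5] W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, "A simple approach to distributed observer design for linear systems," *IEEE Trans. Autom. Control*, vol. 64, no. 1, 2019.

[6] T. Kim, C. Lee, and H. Shim, "Completely decentralized design of distributed observer for linear systems," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

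[7] L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse, "Split-spectrum based distributed state estimation for linear systems," *Automatica*, vol. 161, 2024.

[8] G. Cao and X. Yin, "Distributed omniscient observers for multi-agent systems: Design and applications," arXiv:2602.07300, 2026.

[9] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, no. 11, 2018.

[10] G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[11] T. Liu and J. Huang, "Distributed exponential state estimation of linear systems over jointly connected switching networks," arXiv:2205.00218, 2022.

[12] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

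[13] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, no. 2, 2013.

[14] G. Shi, B. D. O. Anderson, and U. Helmke, "Network flows that solve linear equations," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.
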